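\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\cf}{\mathrm{CF}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Rot}{\mathrm{Rot}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\ep}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Bounding Counterfactual Error in Encoder-Decoder Causal Models\\ by Latent Dependence and Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a conditional encoder-decoder model, such as a diffusion-based causal model, returns correct counterfactuals for a vector-valued node. Chao et al.\ (2023) gave a guarantee when the latent is exactly independent of the parents and the noise-to-latent map has a scaled orthogonal Jacobian. Later work allows triangular maps or gradients of convex functions. We replace these structural constraints by one scalar inequality between a trace and a determinant. It is necessary and sufficient in every dimension if either the noise or the latent is log-concave. We then drop both this inequality and exact independence. For log-concave noise, under an injectivity condition, we bound the counterfactual error by the reconstruction error, the mutual information between latent and parents, and a term that measures rotation. For uniform noise, the last two terms are optimal up to a universal constant, including their dependence on the dimension. For Gaussian noise, the constants do not depend on the dimension.
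\end{abstract}

\section{Introduction}

Let a node of a structural causal model (SCM) be generated as $X=f(X_\pa,U)$ from its parents and from independent noise $U\in\R^m$. An encoder-decoder model answers a counterfactual query by computing a latent $Z=g(X,X_\pa)$ and decoding it with new parent values. With exact reconstruction, the answer is correct when $Z$ is an invertible function of $U$ alone.

Chao, Bl\"obaum, Patel and Kasiviswanathan~\cite{chao} give conditions for this to happen when $U$ is uniform and $Z\indep X_\pa$. Their Theorem~1 treats $m=1$ using monotonicity. Their Theorem~2 treats $m\ge3$, and its Assumption~4 requires the Jacobian of $u\mapsto g(f(x_\pa,u),x_\pa)$ to equal $c(x_\pa)A$ for a scalar $c$ and a fixed orthogonal matrix $A$. This forces the map to be affine, and the authors present it as a first step to be refined. Some assumption is needed, since a rotation of the noise that depends on the parents can be invisible in observational data~\cite{nk}.

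Two questions remain. How far can Assumption~4 be weakened? And what can be said for a trained model, which satisfies neither it nor independence exactly?

\medskip\noindent\textbf{Our Contributions.} We answer both questions in every dimension $m\ge1$. The results are stated in terms of the \emph{transition map} $r$ of Section~\ref{sec:transition}, which sends the noise of a unit to the noise that the decoder implicitly uses for it after an intervention.
\begin{enumerate}
\item[\textbf{(1)}] [Section~\ref{sec:theory}] Suppose that $Z\indep X_\pa$ and that the noise is log-concave, or more generally has a convex law with finite mean. Then $Z$ is an invertible function of $U$ if and only if
\[
\tr Jr\ \ge\ m\,|\det Jr|^{1/m}.
\]
The scaled orthogonal, triangular and convex-gradient conditions all imply this inequality. If the latent is Gaussian, a mirror statement needs no shape assumption on the noise.

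\item[\textbf{(2)}] [Section~\ref{sec:robust}] We bound the error with no independence assumption and no equation on the Jacobian, provided that $u\mapsto u+r(u)$ is injective. For uniform noise, an $L$-Lipschitz mechanism and reconstruction error $\tau$, the root mean squared counterfactual error is at most
\[
\tau+L\sqrt{m\big(21\,\MI(Z;X_\pa)+\tfrac12\,\overline{\Rot}\big)}.
\]
Here $\MI$ is mutual information and $\overline\Rot$ is the mean sum of squared arguments of the eigenvalues of $Jr$. For Gaussian noise we obtain a tail bound without the factor $m$.

\item[\textbf{(3)}] [Section~\ref{sec:sharp}] Both terms under the square root are optimal up to a universal constant. The constant $m$ in the trace inequality cannot be lowered. Neither the shape assumption nor the injectivity assumption can be deleted.
\end{enumerate}

\noindent\textbf{Related Work.} For scalar nodes, identifiability under monotonicity is well understood~\cite{nas,chao}. For vector nodes, the closest result is due to Wu, Inouye and Xie~\cite[Theorem V.6 and Corollary V.7]{wu}. They prove exact recovery when the latent laws agree and the noise-to-latent maps are either increasing and triangular in a common order, or gradients of convex functions. Triangular mechanisms are also studied in~\cite{chen,tan}, and optimal transport mechanisms in~\cite{ribeiro}. Other approaches use covariate heterogeneity~\cite{braun} or short-time physical dynamics~\cite{bal}. Garriga et al.~\cite{garriga} train autoencoders to reduce the mutual information between latent and parents. Our bound says how much such a reduction achieves. That non-identifiability is described by measure-preserving maps of the noise is a known observation~\cite{xi,nas,bal}.

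Our proofs build on ideas from mass transport. Combining the arithmetic-geometric mean inequality with the divergence theorem goes back to the isoperimetric arguments of Knothe and Gromov~\cite{knothe,gromov}; see also Talagrand~\cite{tal}. The midpoint map is McCann's interpolation~\cite{mccann}, as used in transport proofs of the Pr\'ekopa--Leindler inequality. Making up for a lack of curvature by a bounded weight is in the spirit of~\cite{df}. The closest quantitative results are the two-map Talagrand inequalities of~\cite{kol,bkm}, which we compare with ours in Section~\ref{sec:robust}.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $Jr$ for the Jacobian of $r$, which exists almost everywhere (a.e.) if $r$ is locally Lipschitz. Positive eigenvalues are understood to be real. The squared Hellinger distance is $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. It is invariant under bijections and is at most the Kullback--Leibler divergence $\mathrm{KL}(\nu\|\nu')$. Logarithms are natural.

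\medskip\noindent\textbf{Structural Causal Models.} We consider a single node $X=f(X_\pa,U)$ with $U\indep X_\pa$. The law $\mu$ of $U$ has a density on an open set $\cU\subseteq\R^m$. Parent values are denoted by $a$ and $b$. If a unit has parents $a$ and noise $u$, its counterfactual under $\mathrm{do}(X_\pa:=b)$ is $x^\cf=f(b,u)$. Errors in $X$ are measured in a metric $d$. All maps are jointly measurable.

\medskip\noindent\textbf{Convex and Log-Concave Laws.} Consider a law on an open set whose density $\rho$ is positive on an open convex subset $\Omega$ and zero elsewhere. The law is \emph{log-concave} if $-\log\rho$ is convex on $\Omega$, and \emph{$\kappa$-strongly log-concave} if $-\log\rho-\kappa|u|^2/2$ is. It is \emph{convex}, in the sense of Borell~\cite{borell}, if $\rho^{-1/m}$ is convex on $\Omega$. Every log-concave law is convex and has a finite mean. So does every multivariate Student law with more than one degree of freedom.

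\section{Transition Maps of an Encoder-Decoder Model}\label{sec:transition}

Given an encoder $g$ and a decoder $h$, define the noise-to-latent map and the counterfactual estimate by
\[
q_a(u):=g(f(a,u),a),\qquad \hat x^\cf:=h(q_a(u),b).
\]
Let $\nu_a$ be the law of $q_a(U)$, that is, of $Z$ given $X_\pa=a$. As in~\cite{chao}, we read $Z\indep X_\pa$ as saying that $\nu_a$ is the same for all $a$.

\medskip\noindent\textbf{Standing Assumption.} \emph{Each $q_a$ is a bijection from $\cU$ onto one fixed open set $\cZ\subseteq\R^m$, and $q_a$ and $q_a^{-1}$ are locally Lipschitz.}

\smallskip
The set $\cU$ may be larger than the support of $\mu$. For example, the assumption holds with $\cU=\cZ=\R^m$ if $f(a,\cdot)$ is a diffeomorphism of $\R^m$ and $g$ is the diffusion encoder of~\cite{chao} with a Lipschitz network and small enough steps.

\medskip\noindent\textbf{Transition Maps.} Define
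\[
r_{ab}:=q_b^{-1}\circ q_a:\ \cU\to\cU .
\]
We say that the model has \emph{reconstruction error at most $\tau$} if $d(h(g(x,b),b),x)\le\tau$ for all $b$ and all $x\in f(b,\cU)$. Since $\hat x^\cf=h(q_b(r_{ab}(u)),b)$ is the reconstruction of $f(b,r_{ab}(u))$, we then have
\begin{equation}\label{eq:reduce}
d(\hat x^\cf,x^\cf)\ \le\ \tau+d\big(f(b,r_{ab}(u)),f(b,u)\big).
\end{equation}
It therefore remains to control the distance from $r_{ab}$ to the identity.

\medskip\noindent\textbf{Rotation.} Let $\theta_1(u),\dots,\theta_m(u)\in(-\pi,\pi]$ be the arguments of the complex eigenvalues of $Jr(u)$. Set
\[
\Rot(r):=\E\sum_{j=1}^m\theta_j(U)^2 .
\]
This vanishes when $Jr$ has positive eigenvalues, however much $r$ stretches or shears.

\section{Identifying Counterfactuals and Bounding Their Error}\label{sec:theory}

We begin with exact recovery and then turn to error bounds. The proofs are in Appendix~\ref{app}.

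\begin{theorem}\label{thm:exact}
Let $m\ge1$, and suppose that:
\begin{enumerate}
\item $Z\indep X_\pa$.
\item The noise law $\mu$ is convex and has a finite mean.
\end{enumerate}
Then there is an invertible $\tilde q$ with $g(f(a,U),a)=\tilde q(U)$ almost surely for every $a$ if and only if, for all $a,b$,
\begin{equation}\label{eq:trace}
\tr Jr_{ab}\ \ge\ m\,|\det Jr_{ab}|^{1/m}\qquad\mu\text{-a.e.}
\end{equation}
The same equivalence holds if Assumption~2 is imposed on the latent law $\nu$ instead of $\mu$, and \eqref{eq:trace} is imposed $\nu$-a.e.\ on $q_b\circ q_a^{-1}$ instead of $r_{ab}$.
\end{theorem}

\noindent\textbf{Discussion of the Conditions in Theorem~\ref{thm:exact}.}

\textbf{(1)} Inequality \eqref{eq:trace} compares the arithmetic and geometric means of the eigenvalues, so it holds when they are positive. It also admits complex spectra, such as $\{8,1+i,1-i\}$. If $Jr=I_m+E$, the difference of its two sides is $\frac12(\|E_0\|_F^2-\|E_{\mathrm{skew}}\|_F^2)+O(\|E\|^3)$, where $E_0$ is the traceless symmetric part of $E$. Thus rotation is allowed as long as stretching dominates it. The matrices satisfying \eqref{eq:trace} form a set with nonempty interior, whereas triangularity and symmetry each impose $m(m-1)/2$ equations.

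\textbf{(2)} The following criterion has the same form as Assumption~4 of~\cite{chao}.

\begin{proposition}\label{prop:spaces}
Suppose that for each $z\in\cZ$ there are an invertible matrix $A(z)$ and a linear space $\mathcal L(z)$ of real matrices, all of whose members have only real eigenvalues, such that for every $a$ and a.e.\ $z$,
\[
Jq_a\big|_{q_a^{-1}(z)}=A(z)B_a(z),\qquad\text{where $B_a(z)\in\mathcal L(z)$ has positive eigenvalues.}
\]
Then $Jr_{ab}$ has positive eigenvalues a.e. In particular, \eqref{eq:trace} holds and $\Rot(r_{ab})=0$.
\end{proposition}

Taking $\mathcal L=\R I_m$ and a constant $A$ gives Theorem~2 of~\cite{chao}, after extending the affine maps $q_a$ to $\R^m$. Taking $m=1$ gives their Theorem~1, with our standing assumption in place of differentiability.\footnote{In both theorems we take the orientation, meaning the sign of $c(x_\pa)$ or of $\partial g/\partial X$, to be the same for all parent values, as~\cite{wu} do explicitly for $m=1$. Without this, $q_0(u)=u$ and $q_1(u)=1-u$ is a counterexample.} Taking $\mathcal L$ to be the triangular or the symmetric matrices gives the two conditions of~\cite{wu}. The proposition also allows the triangular basis, or the inner product defining symmetry, to vary arbitrarily with $z$.

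\textbf{(3)} Diffusion and flow models, including that of~\cite{wu}, aim at a Gaussian latent. The last sentence of the theorem then applies to any noise density. It again covers the triangular and convex-gradient cases, where $Jq_b(Jq_a)^{-1}$ has positive eigenvalues. If neither law is convex, those two special cases remain identifiable by classical uniqueness theorems, but the general statement is false (Proposition~\ref{prop:sharp}(c)).

\medskip\noindent\textbf{Exact Recovery.} Combining the theorem with \eqref{eq:reduce} extends the corollaries of~\cite{chao}.

\begin{corollary}\label{cor:exact}
Suppose that the assumptions and the trace inequality of Theorem~\ref{thm:exact} hold, in either form, and that the reconstruction error is at most $\tau$. Then for all $a,b$ we have $d(\hat x^\cf,x^\cf)\le\tau$ almost surely. In particular, the estimate is exact if $\tau=0$.
\end{corollary}

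\subsection{Extension of Theorem~\ref{thm:exact} to Dependent and Rotated Encodings}\label{sec:robust}

We now assume neither independence nor \eqref{eq:trace}. Say that $r$ has \emph{no reversal} if $u\mapsto u+r(u)$ is injective. Equivalently, no two distinct points satisfy $r(u)-r(u')=-(u-u')$.

\begin{theorem}\label{thm:robust}
Let $m\ge1$. Fix $a,b$, and write $r=r_{ab}$ and $H^2=H^2(\nu_a,\nu_b)$. Suppose that:
\begin{enumerate}
\item The noise law $\mu$ is log-concave.
\item The map $r$ has no reversal.
\end{enumerate}
Then for every $u_0\in\R^m$ and $R>0$,
\begin{equation}\label{eq:main}
\E\min\{|r(U)-U|^2,\,4R^2\}\ \le\ R^2\Big(42H^2+2\,\Rot(r)+48\Pr(|U-u_0|>R)\Big).
\end{equation}
If $\mu$ is $\kappa$-strongly log-concave, then also
\begin{equation}\label{eq:strong}
\E\min\{\kappa|r(U)-U|^2,\,8\}\ \le\ 24H^2+8\,\Rot(r).
\end{equation}
\end{theorem}

No Lipschitz constant of $q_a$ or $q_b$ enters these bounds. Assumption~2 holds in the structured classes above. It also follows from an open condition on the Jacobian, which is met whenever $\|Jr-I_m\|_{\mathrm{op}}<1$.

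\begin{proposition}\label{prop:reversal}
The map $r=r_{ab}$ has no reversal in each of the following cases.
\begin{enumerate}
\item[(a)] Both $q=q_a$ and $q=q_b$ are strictly monotone: $\langle q(u)-q(u'),u-u'\rangle>0$ for $u\ne u'$.
\item[(b)] For both maps, the $j$th coordinate depends only on $u_1,\dots,u_j$ and is strictly increasing in $u_j$.
\item[(c)] $\cU=\R^m$, the map $r$ is $C^1$ with bounded Jacobian, and all eigenvalues of $Jr$ have positive real part.
\item[(d)] $\cU=(0,1)^m$, the map $r$ extends to a $C^1$ diffeomorphism of $[0,1]^m$, and all eigenvalues of $Jr$ have positive real part on $[0,1]^m$.
\end{enumerate}
\end{proposition}

We draw two consequences for counterfactual estimation.

\medskip\noindent\textbf{1. Error in Terms of Mutual Information.} Draw the factual parents $a$, the intervention $b$ and the noise $U$ independently, with $a$ and $b$ distributed as $X_\pa$. Write $\overline\Rot=\E\,\Rot(r_{ab})$.

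\begin{corollary}\label{cor:mi}
Suppose that no $r_{ab}$ has a reversal, that every $f(b,\cdot)$ is $L$-Lipschitz, and that the reconstruction error is at most $\tau$. If $U$ is uniform on $\cU=(0,1)^m$, then
\[
\big(\E\,d(\hat x^\cf,x^\cf)^2\big)^{1/2}\ \le\ \tau+L\sqrt{m\big(21\,\MI(Z;X_\pa)+\tfrac12\overline\Rot\big)} .
\]
If $U\sim\mathcal N(0,I_m)$, then for $0<t\le\sqrt8$,
\[
\Pr\big(d(\hat x^\cf,x^\cf)>\tau+Lt\big)\ \le\ \big(48\,\MI(Z;X_\pa)+8\,\overline\Rot\big)/t^2 .
\]
In both bounds, $\MI(Z;X_\pa)$ may be replaced by $\E H^2(\nu_{X_\pa},\nu)$ for any fixed law $\nu$ on $\cZ$.
\end{corollary}

If $\nu$ is the sampling prior and the decoder inverts the encoder, the last quantity is the mean squared Hellinger error of the fitted conditional law of $X$. So, in the absence of rotation, a Hellinger rate for conditional density estimation gives the same rate for counterfactuals.

\medskip\noindent\textbf{2. Error Under Positive Definiteness Alone.} Assumptions~2 and~3 of \cite[Theorem~2]{chao} ask that $Jf$ and $Jg$ be positive definite. When the noise law is known, these conditions by themselves give an error bound. For a real matrix $B$ with positive definite symmetric part, define its \emph{angle} as the maximum of $|\arg(\zeta^*B\zeta)|$ over nonzero $\zeta\in\mathbb C^m$. The angle is less than $\pi/2$, and is zero exactly when $B$ is symmetric.

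\begin{corollary}\label{cor:pd}
Let $\mu=\mathcal N(0,I_m)$ and fix $a,b$. For $c\in\{a,b\}$, let $f(c,\cdot)$ and $g(\cdot,c)$ be $C^1$ diffeomorphisms of $\R^m$ whose Jacobians have positive definite symmetric parts and angles at most $\phi_f$ and $\phi_g$. Suppose that $h(\cdot,b)$ is $L$-Lipschitz and the reconstruction error is at most $\tau$. Then for $0<t\le\sqrt8$,
\[
\Pr\big(d(\hat x^\cf,x^\cf)>\tau+2Lt\big)\ \le\ \frac{24H^2(\nu_a,\mu)+24H^2(\nu_b,\mu)+16m(\phi_f+\phi_g)^2}{t^2}.
\]
\end{corollary}

Apart from $\phi_f$, every quantity here is determined by the fitted model and the observational distribution.

\medskip\noindent\textbf{Comparison with Related Transport Inequalities.} For $\kappa$-strongly log-concave $\mu$, the inequality $\frac\kappa2\E|r(U)-U|^2\le\mathrm{KL}(\nu_a\|\nu_b)$ is known when both maps are gradients of convex functions (\cite{kol}; see also \cite[Lemma 2.2]{gmw}) or both are increasing and triangular~\cite{bkm}. Where it applies, it needs no truncation and has a better constant than \eqref{eq:strong}. However, it gives nothing for uniform noise, where $\kappa=0$, and it requires the structure to hold exactly. Also, $\mathrm{KL}(\nu_a\|\nu_b)$ can be infinite while $\MI(Z;X_\pa)$ is arbitrarily small. Theorem~\ref{thm:robust} has none of these three restrictions.

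\subsection{Sharpness of Theorems~\ref{thm:exact} and~\ref{thm:robust}}\label{sec:sharp}

Every locally bi-Lipschitz bijection $r$ of $\cU$ occurs as a transition map. Take a fair binary parent, $f(a,u)=u$, $g(\cdot,0)=r$, $g(\cdot,1)=\id$, and let $h$ invert $g$. Then $\tau=0$, $L=1$, $r_{01}=r$, and the error of the query from $0$ to $1$ is exactly $|r(u)-u|$. The examples below refer to this model.

\begin{proposition}\label{prop:sharp}
There is a universal $c>0$ such that, for all $m\ge2$ and $\ep\in(0,1)$, the following exist.
\begin{enumerate}
\item[(a)] For uniform noise on $(0,1)^m$: a smooth $r$ with no reversal, $\Rot(r)=0$, $H^2(\nu_0,\nu_1)\le2\ep$, $\MI(Z;X_\pa)\le\ep$ and $\E|r(U)-U|^2\ge c\,m\,\ep$.
\item[(b)] For the same noise: a smooth volume-preserving $r\ne\id$ with no reversal, $\tr Jr\ge m-\ep$, $\Rot(r)\le\ep$ and $\E|r(U)-U|^2\ge c\,m\,\Rot(r)$.
\item[(c)] A law on $\R^2$ with a positive density and finite moments of all orders, preserved by a bi-Lipschitz $r\neq\id$ with no reversal whose Jacobian has positive eigenvalues a.e.
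\item[(d)] For uniform noise on $(0,1)^2$: a smooth area-preserving $r$ with $\Rot(r)\le\ep$ and $\E|r(U)-U|^2\ge c$.
\end{enumerate}
\end{proposition}

By (a) and (b), neither term in the first bound of Corollary~\ref{cor:mi} can be improved by more than a universal factor. By (b), the constant $m$ in \eqref{eq:trace} is optimal. By (c), both theorems need a shape assumption, and by (d), Assumption~2 of Theorem~\ref{thm:robust} cannot be deleted.

\medskip\noindent\textbf{On the Impossibility Result of Nasr-Esfahany and Kiciman.} The construction in~\cite{nk} has Gaussian noise and $r(u)=Qu$ for a rotation $Q$. Here $H=0$, and
\[
\E|QU-U|^2=\sum_j4\sin^2(\theta_j/2)\in\big[\tfrac4{\pi^2}\Rot(r),\ \Rot(r)\big].
\]
So the rotation term in \eqref{eq:strong} has the right order. Theorem~\ref{thm:robust} is a converse to their example: under its assumptions, an independent latent can misplace the noise only by as much as the transition map rotates.

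\section{Concluding Remarks}

For log-concave noise, a trace inequality decides whether an independent latent recovers the noise. When the latent is dependent or the inequality fails, and no pair of units is reversed, the error is controlled by a dependence term and a rotation term.

The dependence term is a property of the observational distribution and the encoder, and can be reduced in training. The rotation term, like \eqref{eq:trace} and the absence of reversals, involves the unknown mechanism. By~\cite{nk}, some such untestable input is unavoidable. We do not show that diffusion training makes the rotation small. It would be useful to know for which mechanisms it does.

\appendix
\section{Missing Details from Section~\ref{sec:theory}}\label{app}

\noindent\textbf{Notation.} For a map $r$, put $v(u)=r(u)-u$ and $\bar r(u)=(u+r(u))/2$. Integrals with no stated measure are Lebesgue integrals. We use the area formula: if $s$ is locally Lipschitz and injective on an open set $O$, then $\int_OF(s)|\det Js|=\int_{s(O)}F$ for every Borel $F\ge0$.

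\begin{lemma}\label{lem:rigid}
Let $\mu$ be a convex law with finite mean, with density positive exactly on $\Omega$. Let $r:\Omega\to\Omega$ be a locally Lipschitz homeomorphism that preserves $\mu$ and satisfies $\tr Jr\ge m|\det Jr|^{1/m}$ a.e. Then $r=\id$.
\end{lemma}

\begin{proof}
Write $\rho=W^{-m}$, where $W$ is positive and convex on $\Omega$, and hence locally Lipschitz. Since $r$ preserves $\mu$, the area formula gives $\rho(r)|\det Jr|=\rho$ a.e. That is, $|\det Jr|^{1/m}=W(r)/W$. By the hypothesis and the convexity of $W$,
\[
\dv v=\tr Jr-m\ \ge\ m\,\frac{W(r)-W}{W}\ \ge\ m\,\frac{\nabla W\cdot v}{W}\qquad\text{a.e.}
\]
This says that the locally Lipschitz field $\rho v$ has nonnegative divergence. Therefore
\begin{equation}\label{eq:weak}
\int\nabla\psi\cdot v\,d\mu\le0\quad\text{for every Lipschitz $\psi\ge0$ with compact support in $\Omega$.}
\end{equation}

Next we build a cutoff at the boundary. If $\Omega\ne\R^m$, let $\delta(u)=\mathrm{dist}(u,\R^m\setminus\Omega)$. This function is positive and concave on $\Omega$, so
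\[
\nabla\delta\cdot v\ \ge\ \delta(r)-\delta\ \ge\ -\delta\qquad\text{a.e.}
\]
Hence $\chi_\ep=\min\{1,(\delta/\ep-1)_+\}$ satisfies $\nabla\chi_\ep\cdot v\ge-2\cdot\mathbf 1\{\delta<2\ep\}$ a.e. If $\Omega=\R^m$, put $\delta=\infty$ and $\chi_\ep=1$.

Let $\varphi(u)=\sqrt{1+|u|^2}$. Applying \eqref{eq:weak} to $\psi=(N-\varphi)_+\chi_\ep$ gives
\[
\int_{\{\varphi<N\}}\chi_\ep\,\nabla\varphi\cdot v\,d\mu\ \ge\ -2N\mu(\delta<2\ep).
\]
We have $|\nabla\varphi|\le1$ and $\int|v|\,d\mu\le2\int|u|\,d\mu<\infty$. Letting $\ep\to0$ and then $N\to\infty$, dominated convergence gives $\int\nabla\varphi\cdot v\,d\mu\ge0$. Since $\int\varphi(r)\,d\mu=\int\varphi\,d\mu<\infty$, we obtain
\[
\int\big(\varphi(r)-\varphi-\nabla\varphi\cdot v\big)\,d\mu\ \le\ 0 .
\]
By strict convexity of $\varphi$, the integrand is nonnegative, and positive wherever $v\ne0$. Thus $v=0$ a.e., and everywhere on $\Omega$ by continuity.
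\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Assumption~1, the homeomorphism $r_{ab}$ of $\cU$ preserves $\mu$. It therefore maps the support $\overline\Omega\cap\cU$ onto itself, and likewise the interior of this set, which is $\Omega$. If \eqref{eq:trace} holds, Lemma~\ref{lem:rigid} gives $q_a=q_b$ on $\Omega$. We may then take $\tilde q=q_b$ for any fixed $b$. Conversely, if $q_a=q_b$ $\mu$-a.e., then $r_{ab}=\id$ on the open set $\Omega$ by continuity, and \eqref{eq:trace} holds with equality.

For the last statement, $q_b\circ q_a^{-1}$ is a locally Lipschitz homeomorphism of $\cZ$ that preserves $\nu$. By the same argument, it satisfies the trace inequality if and only if it is the identity $\nu$-a.e. This is equivalent to $q_a=q_b$ $\mu$-a.e.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spaces}]
Locally bi-Lipschitz maps preserve null sets, so the chain rule gives $Jr_{ab}(u)=B_b(z)^{-1}B_a(z)$ with $z=q_a(u)$, for a.e.\ $u$. Fix such a point. Adding multiples of $I_m$ keeps a spectrum real, so we may assume $I_m\in\mathcal L=\mathcal L(z)$.

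A real homogeneous polynomial $p$ is \emph{hyperbolic in direction $e$} if $p(e)\ne0$ and $\lambda\mapsto p(x-\lambda e)$ has only real roots for every $x$. Let $C(e)$ be the set of $x$ for which all these roots are positive. G\aa rding's theorem~\cite{garding} states that $p$ is then hyperbolic in every direction $e'\in C(e)$, and that $C(e')=C(e)$.

The determinant on $\mathcal L$ is hyperbolic in direction $I_m$, and $B_a,B_b\in C(I_m)$. Hence $B_a\in C(B_b)$. So all roots of $\det(B_a-\lambda B_b)$ are positive, and these are the eigenvalues of $B_b^{-1}B_a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By Theorem~\ref{thm:exact}, $r_{ab}(U)=U$ almost surely. Now use \eqref{eq:reduce}.
\end{proof}

We turn to Theorem~\ref{thm:robust}. Let $\rho$ be the density of $\mu$, extended by zero to $\R^m$. On $\cU$ define
\[
\alpha=\sqrt\rho,\qquad\beta=\sqrt{\rho(r)\,|\det Jr|},\qquad D=\alpha-\beta,\qquad\Theta=1-\prod_{j=1}^m\cos(\theta_j/2)\in[0,1].
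\]
The functions $\alpha^2$ and $\beta^2$ are the densities of the images of $\nu_a$ and $\nu_b$ under $q_a^{-1}$. Hence
\begin{equation}\label{eq:hell}
\int D^2=H^2,\qquad\int\alpha\beta=1-\tfrac12H^2 .
\end{equation}
Moreover $\Theta\le\sum_j(1-\cos(\theta_j/2))\le\frac18\sum_j\theta_j^2$ and $\alpha\beta=\alpha^2-\alpha D\le2\alpha^2+\frac14D^2$. Therefore
\begin{equation}\label{eq:T}
T:=\int\Theta\,\alpha\beta\ \le\ \tfrac14\big(\Rot(r)+H^2\big).
\end{equation}

\begin{lemma}\label{lem:mid}
Let $\mu$ be $\kappa$-strongly log-concave with $\kappa\ge0$, and let $r$ have no reversal. Then for every Borel $w:\R^m\to[0,\infty)$,
\[
\int_\cU w(\bar r)\,e^{\kappa|v|^2/8}\,(1-\Theta)\,\alpha\beta\ \le\ \int w\,d\mu .
\]
\end{lemma}

\begin{proof}
For a complex number $\lambda=|\lambda|e^{i\theta}$,
\[
|1+\lambda|^2=(1-|\lambda|)^2+4|\lambda|\cos^2(\theta/2)\ \ge\ 4|\lambda|\cos^2(\theta/2).
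\]
Multiplying over the eigenvalues of $Jr$ gives $|\det J\bar r|\ge(1-\Theta)\sqrt{|\det Jr|}$. Strong log-concavity gives $\rho(\bar r)\ge e^{\kappa|v|^2/8}\sqrt{\rho\cdot\rho(r)}$. So the left-hand side is at most $\int_\cU w(\bar r)\rho(\bar r)|\det J\bar r|$. Since $\bar r$ is injective, this equals $\int_{\bar r(\cU)}w\rho\le\int w\,d\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We first prove \eqref{eq:main}. Translating and rescaling the noise changes neither $H$ nor $\Rot(r)$, so we may take $u_0=0$ and $R=1$. Put
\[
w(u)=(1-|u|^2)_+,\qquad w_1=w\circ r,\qquad G=\{u\in\cU:|u|\le1,\ |r(u)|\le1\},\qquad S=\int_{\cU\setminus G}(\alpha^2+\beta^2).
\]
On $G$ we have
\begin{equation}\label{eq:onG}
w(\bar r)=\tfrac12(w+w_1)+\tfrac14|v|^2,\qquad|w-w_1|\le2|v|,\qquad|v|\le2 .
\end{equation}
By the area formula, $\int w\,d\mu=\int w\alpha^2=\int w_1\beta^2$. Lemma~\ref{lem:mid} with $\kappa=0$, together with $0\le w\le1$, now gives
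\[
\int_G\Big(\tfrac12(w+w_1)+\tfrac14|v|^2\Big)\alpha\beta\ \le\ \tfrac12\int_G(w\alpha^2+w_1\beta^2)+\tfrac12S+T .
\]
We have the identity $w\alpha^2+w_1\beta^2-(w+w_1)\alpha\beta=(w-w_1)\alpha D+w_1D^2$. Multiplying by $4$ and using \eqref{eq:onG},
\[
\int_G|v|^2\alpha\beta\ \le\ \int_G\big(4|v|\alpha|D|+2D^2\big)+2S+4T .
\]
On $G$ we also have $|v|^2\alpha^2=|v|^2\alpha\beta+|v|^2\alpha D\le|v|^2\alpha\beta+2|v|\alpha|D|$. Hence
\[
\int_G|v|^2\alpha^2\ \le\ \int_G\big(6|v|\alpha|D|+2D^2\big)+2S+4T .
\]
The left-hand side is finite, and $6|v|\alpha|D|\le\frac12|v|^2\alpha^2+18D^2$. It follows that $\int_G|v|^2\alpha^2\le40\int_GD^2+4S+8T$. The complement of $G$ contributes at most $4S$ to the truncated expectation, so
\begin{equation}\label{eq:almost}
\E\min\{|v(U)|^2,4\}\ \le\ 40\int_GD^2+8S+8T .
\end{equation}
It remains to bound $S$. Let $p=\Pr(|U|>1)$, so that $\int_{\{|u|>1\}}\alpha^2=\int_{\{|r|>1\}}\beta^2=p$. Then $\int_{\cU\setminus G}\min\{\alpha,\beta\}^2\le2p$. Since $\alpha^2+\beta^2\le3\min\{\alpha,\beta\}^2+2D^2$, we get $S\le6p+2\int_{\cU\setminus G}D^2$. Inserting this, \eqref{eq:hell} and \eqref{eq:T} into \eqref{eq:almost} gives the bound $42H^2+2\,\Rot(r)+48p$.

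To prove \eqref{eq:strong}, let $\xi=\min\{\kappa|v|^2/8,1\}$. Then
\[
e^{\kappa|v|^2/8}(1-\Theta)\ \ge\ (1+\xi)(1-\Theta)\ \ge\ 1+\xi-2\Theta .
\]
Lemma~\ref{lem:mid} with $w=1$ and \eqref{eq:hell} give $\int\xi\alpha\beta\le\frac12H^2+2T$. Since $\alpha^2\le2\alpha\beta+D^2$ and $\xi\le1$,
\[
\E\,\xi(U)\ \le\ 2H^2+4T\ \le\ 3H^2+\Rot(r).
\]
Multiplying by $8$ gives \eqref{eq:strong}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reversal}]
For (a) and (b), suppose that $r(u)-r(u')=-(u-u')\ne0$, and let
\[
\Delta=q_a(u)-q_a(u')=q_b(r(u))-q_b(r(u')).
\]
In case (a), $\Delta$ has positive inner product with both $u-u'$ and its negative, which is impossible. In case (b), let $j$ be the first index with $u_j\ne u_j'$. It is also the first index at which $r(u)$ and $r(u')$ differ. So $\Delta_j$ has the sign of both $u_j-u_j'$ and its negative, which is impossible.

In case (c), $I_m+Jr$ is bounded and $|\det(I_m+Jr)|\ge1$. By Cramer's rule its inverse is bounded. Hadamard's global inverse function theorem states that a $C^1$ self-map of $\R^m$ with uniformly bounded inverse Jacobian is a diffeomorphism. So $\id+r$ is injective.

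In case (d), $Jr(u)$ maps the tangent cone of the cube at $u$ onto the tangent cone at $r(u)$. The largest linear subspace of this cone has the dimension of the open face containing the point. Hence, by continuity, $r$ permutes the open faces of each dimension. At a vertex $u$, the matrix $Jr(u)$ maps an orthant onto an orthant, so it is a permutation matrix times a diagonal matrix. A cycle of length at least two in the permutation would give an invariant block of trace zero, contradicting the hypothesis on the eigenvalues. So $Jr(u)$ is diagonal, with positive entries. The tangent cones at $u$ and $r(u)$ then coincide, which forces $r(u)=u$.

Thus $r$ fixes all vertices, and so maps every face onto itself. By convexity of the faces, $\bar r$ maps the boundary into the boundary and the open cube into the open cube. Its Jacobian is invertible. It is therefore a proper local diffeomorphism of the open cube, and so a covering map. The open cube is simply connected, so $\bar r$ is injective.
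\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mi}]
Fix a law $\nu$ and put $\mathcal D=\E H^2(\nu_{X_\pa},\nu)$. Let $\sigma_a,\sigma_b,\sigma$ be the square roots of the densities of $\nu_a,\nu_b,\nu$ with respect to the sum of $\nu$ and Lebesgue measure. Since $\sigma_a$ and $\sigma_b$ are independent and identically distributed in $L^2$,
\[
\E H^2(\nu_a,\nu_b)=2\,\E\|\sigma_a-\E\sigma_a\|^2\ \le\ 2\,\E\|\sigma_a-\sigma\|^2=2\mathcal D .
\]
If $\nu$ is the marginal law of $Z$, then $\mathcal D\le\E\,\mathrm{KL}(\nu_{X_\pa}\|\nu)=\MI(Z;X_\pa)$.

For uniform noise, use \eqref{eq:main} with $u_0$ the center of the cube and $R^2=m/4$. The tail term vanishes and the truncation has no effect. Averaging over $a,b$ gives $\E|r_{ab}(U)-U|^2\le m(21\mathcal D+\frac12\overline\Rot)$. Now apply \eqref{eq:reduce} and Minkowski's inequality.

For Gaussian noise, \eqref{eq:strong} with $\kappa=1$ and Markov's inequality give $\Pr(|r_{ab}(U)-U|>t)\le(48\mathcal D+8\overline\Rot)/t^2$ for $t^2\le8$. Again apply \eqref{eq:reduce}.
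\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pd}]
Theorem~\ref{thm:robust} involves only two maps and the law $\mu$. For $c\in\{a,b\}$ we apply it to the pair $(q_c,\id)$, whose transition map is $q_c$.

Integrating the Jacobians along segments shows that $f(c,\cdot)$ and $g(\cdot,c)$ are strictly monotone. So for $u\ne u'$, the vector $f(c,u)-f(c,u')$ has positive inner product with both $u-u'$ and $q_c(u)-q_c(u')$. Hence $q_c$ has no reversal.

The rotation is bounded by a standard argument. Write $Jq_c=BF$, where $F$ and $B$ are the Jacobians of $f(c,\cdot)$ and $g(\cdot,c)$. If $BF\zeta=\lambda\zeta$ with $\zeta\ne0$, then $\eta=F\zeta$ satisfies $\eta^*B\eta=\lambda\,\overline{\zeta^*F\zeta}$. So $|\arg\lambda|\le\phi_f+\phi_g$, and $\Rot(q_c)\le m(\phi_f+\phi_g)^2$. By \eqref{eq:strong} and Markov's inequality,
\[
\Pr(|q_c(U)-U|>t)\ \le\ \big(24H^2(\nu_c,\mu)+8m(\phi_f+\phi_g)^2\big)/t^2 .
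\]
Finally, $h(q_b(u),b)$ is within $\tau$ of $x^\cf$, so $d(\hat x^\cf,x^\cf)\le\tau+L|q_a(u)-q_b(u)|$. A union bound over $c\in\{a,b\}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Below, $C$ denotes universal constants.

(a) Let $r(u)_1=u_1$ and $r(u)_j=u_j+\frac12\eta(u_1/\ep)\,u_j(1-u_j)$ for $j\ge2$. This is an increasing triangular diffeomorphism of the cube, so it has no reversal and $\Rot(r)=0$. The laws $\nu_0$ and $\nu_1$ agree outside $\{z_1<\ep\}$, and this set has mass $\ep$ under both. Hence $H^2\le2\ep$ and $\MI(Z;X_\pa)\le\ep\log2$. Restricting to $u_1\le\ep/2$ and using $\int_0^1t^2(1-t)^2\,dt=\frac1{30}$ gives $\E|v(U)|^2\ge(m-1)\ep/240$.

(b) Let $k=\lfloor m/2\rfloor$ and $s=\sqrt k/4$. Let $P$ be the plane with orthonormal basis $k^{-1/2}\sum_{j\le k}e_j$ and $k^{-1/2}\sum_{k<j\le2k}e_j$. Measured from the center of the cube, write a point as $(y,y')\in P\times P^\perp$. The set $\{|y|\le s,\ |y'|\le\frac18\}$ lies in the open cube, since each coordinate is within $\frac14+\frac18$ of the center. For small $\ep'>0$ define
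\[
r(y,y')=(Q_\omega y,\,y'),\qquad\omega=\omega_0(y')\,\eta(|y|/s),\qquad\omega_0(y')=\ep'\eta(8|y'|),
\]
where $Q_\omega$ is the rotation of $P$ by the angle $\omega$. This is a diffeomorphism of the cube.

Its Jacobian is block triangular, with diagonal blocks $Q_\omega\big(I_2+(Q_{\pi/2}y)\nabla_y\omega^\top\big)$ and $I_{m-2}$. The first block has determinant $1$, because $\nabla_y\omega$ is parallel to $y$. It is within $C\omega_0(y')$ of $I_2$, and equals $I_2$ for $|y|>s$. So $r$ preserves volume, $\tr Jr\ge m-C\ep'$, and
\[
\sum_j\theta_j^2\le C\omega_0(y')^2\,\mathbf 1\{|y|\le s\}.
\]
The point $u+r(u)$ determines $y'$. For fixed $y'$, its $P$-component is $2y$ plus a $C\ep'$-Lipschitz function of $y$. So there is no reversal for small $\ep'$.

On $s/4\le|y|\le s/2$ we have $|v|=2|y|\sin(\omega_0/2)\ge s\,\omega_0(y')/8$. Integrating over $y$ and then over $y'$ gives $\E|v(U)|^2\ge s^2\,\Rot(r)/C$, and $s^2\ge m/48$. Taking $\ep'$ small gives the remaining claims.

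(c) Let $p_0=(1,0)$ and $p_1=(1,\frac15)$, and let $p_{i+2}$ be $p_i$ rotated by $\pi/2$, with indices modulo $8$. The eight cones spanned by $p_i,p_{i+1}$ tile the plane. Let $r$ be linear on each cone with $r(p_i)=p_{i+1}$. Then $r$ is bi-Lipschitz and $r^8=\id$. We have
\[
p_2=5p_1-5p_0,\qquad p_3=\tfrac{26}{25}p_2-\tfrac15p_1 .
\]
So on each cone the characteristic polynomial of $Jr$ is $\lambda^2-5\lambda+5$ or $\lambda^2-\frac{26}{25}\lambda+\frac15$. Both have two positive roots. The map $\id+r$ sends the $i$th cone linearly onto the cone spanned by $p_i+p_{i+1}$ and $p_{i+1}+p_{i+2}$. These cones also tile the plane, so there is no reversal. The average of the images of $\mathcal N(0,I_2)$ under $r^0,\dots,r^7$ is preserved by $r$, has a positive density, and has finite moments of all orders.

(d) A \emph{half-turn} of a disk is a smooth map that rotates each concentric circle, by the angle $\pi$ on the disk and by $0$ outside a thin collar around it. It preserves area. Let $B$ be the disk of radius $\frac14$ about the center $u_0$ of the square, and let $r_1$ be a half-turn of $B$ whose collar has area at most $\ep'$. By the Vitali covering theorem, finitely many disjoint closed disks of radius at most $\ep'$ in the interior of $B$ cover all but $\ep'$ of its area. Let $r_2$ perform a half-turn of each of them, with disjoint collars inside $B$, and put $r=r_1\circ r_2$.

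On the small disks, $Jr=(-I_2)^2=I_2$ and $|v(u)|\ge2|u-u_0|-2\ep'$. Outside $B$ and its collar, $r=\id$. Hence $\Rot(r)\le4\pi^2\ep'$, while $\E|v(U)|^2$ stays above a positive constant as $\ep'\to0$.
\end{proof}

\end{document}
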